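\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,a4wide,hyperref}

\renewcommand{\phi}{\varphi}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ag}{\mathbf{I}}
\newcommand{\BP}{\mathbf{P}}
\newcommand{\EL}{\mathbf{EL}}
\newcommand{\LUT}{\mathbf{LUT}}
\newcommand{\hK}{\hat{K}}
\newcommand{\ut}{{\bullet}}
\newcommand{\inn}{\mathsf{in}}
\newcommand{\has}{\mathsf{has}}
\newcommand{\is}{\mathsf{is}}
\newcommand{\link}{\mathsf{link}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lr}[1]{\langle #1\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

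\title{The Laws of Unknown and Unknowable Truths\\ over S4 and S5 Are Not Recursively Axiomatizable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan's logic of unknowable truths comes with a list of laws relating unknown truths to unknowable truths, where a law is a formula all of whose substitution instances are valid. We show that for positively introspective agents this list cannot be completed effectively. For any finite nonempty set of agents, and any class of reflexive and transitive frames containing the finite universal frames, the set of laws is $\Pi^0_1$-hard, hence not recursively enumerable. This holds already for laws in one variable, and also for laws in which unknowability is nested only two deep. For a single S5 agent, where validity is decidable, the laws are $\Pi^0_1$-complete. In that case the result is sharp in two respects: the announcement-free laws without nested unknowability are decidable, and so are the laws of either notion taken alone.
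\end{abstract}

\section{Introduction}

This article asks whether the laws of unknown truths and unknowable truths can be listed. We write $\ut\phi$ when $\phi$ is true but not known, and $U\phi$ when $\phi$ is true but no truthful public announcement of an epistemic formula makes it known. This reading of knowability goes back to~\cite{vB04,BBD08}.

The logic of $U$ is due to Fan~\cite{Fan23}. He gives it a complete infinitary axiomatization over reflexive frames, and he collects principles which hold whatever formula $\phi$ may be. Some concern one notion, such as $U\phi\leftrightarrow UU\phi$. Some concern the interaction of the two, such as $\ut\phi\leftrightarrow U\ut\phi$ and $U\phi\leftrightarrow\ut U\phi$. Some need introspection: $\neg UK\phi$ holds over transitive frames, and $\neg U\neg K\phi$ over Euclidean ones. We call such principles \emph{laws}. One would like to extend the collection to a complete one.

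An axiomatization of validity does not achieve this, because a valid formula need not be a law. The formula $\neg Up$ is valid, since a true atom can simply be announced. Its instance $\neg U\ut p$ is not, and this is Fitch's paradox~\cite{Fitch63}. Thus the difference between validities and laws is the very phenomenon that $U$ was introduced to describe.

In the literature, the laws of public announcement logic are known as its schematic validities. Answering a question of van Benthem, Holliday, Hoshi and Icard~\cite{HHI13} proved them decidable, in particular for finitely many S5 agents. For logics that quantify over announcements, lower bounds have been obtained for validity with several agents. Arbitrary public announcement logic is undecidable~\cite{FvD08,AvDF16}, the logic of knowability is undecidable for at least three agents~\cite{LFDK22}, and the former is not recursively axiomatizable once common knowledge is added~\cite{GK23}. For one S5 agent, in contrast, the quantifier can be eliminated and validity is decidable~\cite{BBD08}.

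The closest earlier work is by Pawlowski~\cite{Paw26} and by Almeida and Knudstorp~\cite{AK26}. They prove the undecidability of Medvedev's logic, which is the logic of the nonempty subsets of finite sets and also the schematic fragment of inquisitive logic. We take from them the idea of coding a periodic tiling by the subsets of a finite set. For one S5 agent, announcements run through just such subsets, so their theorem leads one to expect undecidability in that case. However, $U$ speaks only about formulas that are presently true, and we will see that by itself it is too weak there. Moreover, with several agents or without negative introspection, models no longer reduce to finite sets of valuations. Our reduction has to overcome both obstacles, and it does not use their theorem.

We prove that, for any finite nonempty set of agents, the laws over any class of reflexive and transitive frames containing the finite universal frames are $\Pi^0_1$-hard. This covers S4, S4.2, S4.3 and S5. The hard laws use only Boolean connectives and the operators for unknown and unknowable truth. They can be chosen to have $U$-depth two, or else to contain a single variable, as the laws quoted above do. For one S5 agent we show that $\Pi^0_1$ is the exact complexity, that the announcement-free laws of $U$-depth one are decidable, and that the laws of $U$ alone are decidable. For that agent, then, it is the interaction of the two notions that cannot be axiomatized. Our lower bound does not cover the class of all reflexive frames.

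Section~\ref{sec.syntax} fixes the language and the notion of law. Section~\ref{sec.properties} gives a finite semantics for schemata and two definability results. Section~\ref{sec.tilings} codes periodic tilings in that semantics. Section~\ref{sec.main} carries the coding over to transitive frames and proves the lower bound. Section~\ref{sec.decidability} treats the decidable fragments, and Section~\ref{sec.conclusion} concludes.

\section{Syntax and Semantics}\label{sec.syntax}

Fix a denumerable set $\BP$ of variables, a finite nonempty set $\Ag$ of agents, and an agent $a\in\Ag$. The first two definitions follow~\cite{Fan23}.

\begin{definition}
The language $\LUT$ is given by
\[\phi::=p\mid\neg\phi\mid(\phi\land\phi)\mid K_i\phi\mid[\phi]\phi\mid U_i\phi\qquad(p\in\BP,\ i\in\Ag).\]
A \emph{schema} is a formula without announcement operators, and $\EL$ is the set of schemata without any $U_i$. The \emph{$U$-depth} of a schema is the greatest number of nested operators $U_i$ in it.
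\end{definition}

We abbreviate $\neg K_i\neg\phi$ by $\hK_i\phi$, $\neg[\psi]\neg\phi$ by $\lr{\psi}\phi$, and $\phi\land\neg K_i\phi$ by $\ut_i\phi$. An omitted subscript is always $a$.

\begin{definition}
A \emph{model} $\M=\lr{S,\{R_i\}_{i\in\Ag},V}$ consists of a nonempty set of states, reflexive relations on it, and a valuation. Let $\M|_\psi$ be its restriction to the states where $\psi$ is true. The clauses for variables and Boolean connectives are as usual, and
\[
\begin{array}{lll}
\M,s\vDash K_i\phi&\iff&\M,t\vDash\phi\text{ whenever }sR_it,\\
\M,s\vDash[\psi]\phi&\iff&\M,s\vDash\psi\text{ implies }\M|_\psi,s\vDash\phi,\\
\M,s\vDash U_i\phi&\iff&\M,s\vDash\phi\text{, and }\M,s\vDash\lr{\psi}K_i\phi\text{ for no }\psi\in\EL.
\end{array}
\]
We call $\phi$ \emph{knowable} at $(\M,s)$ if $\M,s\vDash\lr{\psi}K\phi$ for some $\psi\in\EL$.
\end{definition}

By reflexivity, $K_i\phi$ is equivalent to $\phi\land\neg\ut_i\phi$. So every schema can be rewritten with the $\ut_i$ and $U_i$ as its only modalities, keeping its variables and its $U$-depth.

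We use two standard facts. First, for $\psi,\chi\in\EL$ the formula $\lr{\psi}\chi$ is equivalent to one in $\EL$~\cite{Plaza89}, and $(\M|_\psi)|_\chi=\M|_{\lr{\psi}\chi}$. Hence whatever is knowable at $(\M|_\psi,s)$ is knowable at $(\M,s)$. Second, truth is unchanged when a model is restricted to a set of states closed under all the $R_i$. This follows by induction on formulas, since the surviving part of a closed set is closed in any restriction. In particular we may pass to the submodel generated by a state.

\begin{definition}
For a substitution $\sigma:\BP\to\LUT$, the \emph{instance} $\phi^\sigma$ results from replacing each variable $p$ in $\phi$ by $\sigma(p)$. A formula is a \emph{law} over a class $\C$ of frames if all its instances are valid over $\C$.

A frame is \emph{universal} if every $R_i$ is $S\times S$. A class of frames is \emph{introspective} if all relations in its frames are reflexive and transitive, and it contains all finite universal frames.
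\end{definition}

The class S4 of all reflexive and transitive frames is introspective, and so is the class S5 of frames with equivalence relations.

\section{Logical Properties}\label{sec.properties}

\subsection{Subset models}

A formula substituted for a variable may change its truth value when an announcement is made. We therefore let the value of a variable depend on the set of remaining possibilities, as well as on the actual one. The resulting semantics resembles that of~\cite{MP92}, where variables depend only on the actual point.

\begin{definition}\label{def.subset}
A \emph{subset model} consists of a finite nonempty set $W$ and a \emph{label} $L(X,x)\subseteq\BP$ for each pair with $x\in X\subseteq W$. Schemata are evaluated at such pairs. We write $X\Vdash\phi$, and call $X$ a \emph{$\phi$-set}, if $X$ is nonempty and $X,x\Vdash\phi$ for all $x\in X$. The Boolean clauses are as usual, and
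\[
\begin{array}{lll}
X,x\Vdash p&\iff&p\in L(X,x),\\
X,x\Vdash K_i\phi&\iff&X\text{ is a $\phi$-set},\\
X,x\Vdash U_i\phi&\iff&X,x\Vdash\phi\text{, and $x$ lies in no $\phi$-set }Y\subseteq X.
\end{array}
\]
A schema $\phi$ is \emph{realizable} if $W,w\Vdash\phi$ for some subset model and some $w\in W$.
\end{definition}

Subset models describe the ordinary models in which, as far as $\EL$ can tell, every agent considers every state possible.

\begin{definition}
A model is \emph{uniform} if, whenever $\psi\in\EL$ is true at some state, $\hK_i\psi$ is true at all states for all $i\in\Ag$.
\end{definition}

Given a finite $Q\subseteq\BP$, let $\val(s)$ be the set of variables of $Q$ true at $s$, and let $\val(\M)=\{\val(s)\mid s\in S\}$.

\begin{lemma}\label{lem.uniform}
Let $\phi\in\LUT$ have its variables in $Q$. For uniform $\M$, the truth value of $\phi$ at $(\M,s)$ depends only on the pair $(\val(\M),\val(s))$. As functions of this pair, truth values obey the clauses of Def.~\ref{def.subset} for $K_i$ and $U_i$.
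\end{lemma}

\begin{proof}
We make three observations about a uniform model $\M$.
\begin{enumerate}
\item[(a)] Every member of $\val(\M)$ occurs among the $R_i$-successors of every state, because it is described by a Boolean formula.
\item[(b)] If $\psi\in\EL$ is true somewhere, then $\M|_\psi$ is uniform. Indeed, if $\chi\in\EL$ is true somewhere in $\M|_\psi$, then every state of $\M$ has an $R_i$-successor satisfying $\lr{\psi}\chi$.
\item[(c)] As $\psi$ ranges over the $\EL$-formulas true at $s$, the set $\val(\M|_\psi)$ ranges over exactly the $Y$ with $\val(s)\in Y\subseteq\val(\M)$. Boolean formulas already give all such $Y$.
\end{enumerate}
Now use induction on $\phi$, for all uniform models at once. The case of $K_i$ and its clause follow from (a). The case of $U_i$ and its clause follow from (a)--(c). For $[\psi]\chi$, the induction hypothesis gives a set $Y$, determined by $\val(\M)$, such that $\psi$ holds exactly at the states with valuation in $Y$. If $\val(s)\notin Y$, the formula is true. Otherwise $\M|_\psi$ is a restriction by a Boolean formula. It is thus uniform, with $\val(\M|_\psi)=Y$, and the hypothesis for $\chi$ applies.
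\end{proof}

\begin{proposition}\label{prop.representation}
For a schema $\phi$, the following are equivalent.
\begin{enumerate}
\item[(1)] $\phi$ is realizable.
\item[(2)] Some instance of $\phi$ is satisfiable on a finite universal frame.
\item[(3)] Some instance of $\phi$ is true at a state of a uniform model.
\end{enumerate}
If the instance in (3) has $k$ variables, then $\phi$ is realizable with $|W|\le2^k$.
\end{proposition}

\begin{proof}
(1)$\Rightarrow$(2). Given a subset model, take distinct variables $r_x$ for $x\in W$. Let $\M$ be a model on the universal frame with domain $W$ such that $V(r_x)=\{x\}$. Put
\[\sigma(p)=\bigvee_{(X,x):\,p\in L(X,x)}\Big(r_x\land\bigwedge_{y\in X}\hK r_y\land\bigwedge_{y\in W\setminus X}\neg\hK r_y\Big).\]
In the restriction $\M|_X$ of $\M$ to $X$, every set of states has a Boolean definition. So induction on schemata $\chi$ shows that $\M|_X,x\vDash\chi^\sigma$ iff $X,x\Vdash\chi$.

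(2)$\Rightarrow$(3). Models on universal frames are uniform.

(3)$\Rightarrow$(1). Let $\M$ be uniform with $\M,s\vDash\phi^\sigma$, and let $Q$ be the set of variables of $\phi^\sigma$. Put $W=\val(\M)$. For $p$ occurring in $\phi$, let $p\in L(X,x)$ iff $\sigma(p)$ is true for the pair $(X,x)$ in the sense of Lemma~\ref{lem.uniform}. By that lemma and induction on the subformulas $\chi$ of $\phi$, we have $X,x\Vdash\chi$ iff $\chi^\sigma$ is true for $(X,x)$. Hence $W,\val(s)\Vdash\phi$.
\end{proof}

\begin{corollary}\label{cor.single}
Let $\Ag=\{a\}$. A schema $\phi$ is a law over S5 iff $\neg\phi$ is not realizable. The set of all laws over S5 is $\Pi^0_1$.
\end{corollary}

\begin{proof}
The submodel generated by a state is now universal, which gives the first claim. By Lemma~\ref{lem.uniform}, the validity of a formula with variables $Q$ can be tested on the finitely many universal models whose states are distinct valuations of $Q$. In these models $U$ quantifies over all sets containing the current state. So validity is decidable, and being a law is a universal statement about decidable instances.
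\end{proof}

\subsection{Two definable notions}

The formula $U\phi$ says nothing about the knowability of $\phi$ when $\phi$ is false. An unknown truth removes this limitation. Adding it as a disjunct to $K\phi$ yields a true formula which is known exactly when $\phi$ is. Fix a variable $p$ for the rest of the paper, and define
\[
\inn(\phi):=\hK p\land\hK\neg p\land\neg U(K\phi\lor\ut p)\land\neg U(K\phi\lor\ut\neg p),\qquad\has(\phi):=\hK\,\inn(\phi).
\]
In a subset model, call a nonempty set \emph{mixed} if it is neither a $p$-set nor a $\neg p$-set.

\begin{lemma}\label{lem.in}
$X,x\Vdash\inn(\phi)$ iff $X$ is mixed and $x$ lies in some $\phi$-set $Y\subseteq X$. Thus $X\Vdash\has(\phi)$ iff $X$ is mixed and includes a $\phi$-set.
\end{lemma}

\begin{proof}
The first two conjuncts say that $X$ is mixed, so suppose it is. There are no $\ut p$-sets or $\ut\neg p$-sets, and the value of $K\phi$ does not depend on the point. Hence the $(K\phi\lor\ut p)$-sets, and likewise the $(K\phi\lor\ut\neg p)$-sets, are just the $\phi$-sets. If $x$ lies in a $\phi$-set included in $X$, both $U$-formulas are therefore false. If not, one of them is true, because one of $\ut p$ and $\ut\neg p$ holds at $(X,x)$.
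\end{proof}

The second notion concerns arbitrary models. It extracts from a formula a Boolean fact, which announcements cannot change. Define
\[\phi^*:=(\phi\land\neg U\phi)\lor U\neg\phi.\]
Let $\phi^0$ be the Boolean formula given by the translation that fixes variables, commutes with Boolean connectives, and satisfies
\[(K_i\phi)^0=\phi^0,\qquad([\psi]\phi)^0=\psi^0\to\phi^0,\qquad(U_i\phi)^0=\bot.\]
The argument for the first item below is that of~\cite{vDHI12}.

\begin{lemma}\label{lem.stable}\
\begin{enumerate}
\item[(1)] If $\M,s\vDash\phi^0$, then $\phi$ is knowable at $(\M,s)$.
\item[(2)] If $\M,s\vDash U\phi\lor U\neg\phi$, then $\M|_\psi,s\vDash\phi^*\leftrightarrow\phi^0$ for every $\psi\in\EL$ true at $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) In a model whose states all agree on the variables of $\phi$, each subformula $\chi$ of $\phi$ is everywhere equivalent to $\chi^0$. This follows by induction. The case of $K_i$ uses reflexivity. An announced subformula removes all states or none. A true subformula is true everywhere, hence known, hence not an unknowable truth. So it suffices to announce the values at $s$ of the variables of $\phi$.

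(2) Suppose $\M,s\vDash U\phi$. Then $\phi$ is not knowable at $(\M|_\psi,s)$. By (1), $\phi^0$ is false there and $\neg\phi$ is knowable there. So both disjuncts of $\phi^*$ are false. Suppose instead $\M,s\vDash U\neg\phi$. Then at $(\M|_\psi,s)$, by the same reasoning, $\neg\phi$ is not knowable, $\phi^0$ is true, and $\phi$ is knowable. The first disjunct of $\phi^*$ holds there if $\phi$ does, and the second holds otherwise.
\end{proof}

\section{Periodic Tilings}\label{sec.tilings}

A \emph{tile system} is a triple $\T=(T,H_1,H_2)$, where $T$ is finite and $H_1,H_2\subseteq T^2$. A \emph{periodic tiling} is a map $\tau:\Z_N^2\to T$, for some $N\ge1$, such that for all $k,l$,
\[(\tau(k,l),\tau(k+1,l))\in H_1\quad\text{and}\quad(\tau(k,l),\tau(k,l+1))\in H_2.\]
The period $N$ can be replaced by any multiple of it. We use the following result.

\begin{theorem}[Gurevich and Koryakov~\cite{GK72}; see also {\cite[Thm.~2.24]{AK26}}]\label{thm.tiling}
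The set of tile systems that have a periodic tiling is $\Sigma^0_1$-complete.
\end{theorem}

\subsection{The schema}

The points of a subset model will stand for columns and rows, sorted by their position modulo 3. The six \emph{sorts} are $h_0,h_1,h_2$ and $v_0,v_1,v_2$. For a sort $c$, let $c^+$ and $c^-$ result from raising and lowering its subscript by one. We use the following distinct variables, called \emph{markers}, to mark sets of points. Numerical subscripts of sorts and markers are read modulo 3.
\[
\begin{array}{|l|l|}
\hline
\text{Marker}&\text{Intended to mark}\\
\hline
c&\text{a single point of sort }c\\
f_c&\text{the set of all points of sort }c\\
n_c&\text{a point of sort $c$ with a point of sort $c^+$ that is not its successor}\\
z&\text{a single point that is not the first of its sort}\\
t_{kl}\quad(t\in T)&\text{a column of sort $h_k$ and a row of sort $v_l$ that meet in the tile }t\\
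\hline
\end{array}
\]
Marked sets may also contain auxiliary points, which a further variable $g$ identifies. These points will keep the relevant sets mixed, and will later allow us to define all the markers from $p$. Put
\begin{align*}
\is(c)&:=\inn(c)\land\neg\inn(g),\\
\link(c)&:=\hK\is(c)\land\hK\is(c^+)\land K(\is(c^+)\to\neg\inn(n_c)).
\end{align*}

\begin{definition}
Let $\beta_\T$ be the conjunction of the following, for all sorts $c$, all $k,l\in\Z_3$ and all $t\in T$.
\begin{enumerate}
\item[(B1)] $K\big(\inn(g)\lor\bigvee_{d\text{ a sort}}\inn(d)\big)$
\item[(B2)] $\has(f_{c^+})\land\big(\link(c^-)\lor K(\is(c)\to\neg\inn(z))\big)\to\hK(\is(c^+)\land\neg\inn(n_c))$
\item[(B3)] $\hK\is(h_k)\land\hK\is(v_l)\to\bigvee_{t'\in T}\has(t'_{kl})$
\item[(B4)] $\link(h_k)\land\link(v_l)\land\has(t_{kl})\to\bigwedge_{(t,t')\notin H_1}\neg\has(t'_{k+1,l})\land\bigwedge_{(t,t')\notin H_2}\neg\has(t'_{k,l+1})$
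\end{enumerate}
Let $\alpha_\T$ be the conjunction of the following, for all sorts $c,d$.
\begin{enumerate}
\item[(A1)] $\hK(\inn(g)\land Up)\land\hK(\inn(g)\land U\neg p)$
\item[(A2)] $\has(f_c)\land\hK(\is(c)\land\neg\inn(z))$
\item[(A3)] $K(\is(c)\to\neg\inn(m))$, where either $m\in\{d,f_d\}$ and $c\ne d$, or $m=n_d$ and $c\notin\{d,d^+\}$
\item[(A4)] $\neg\has(\has(g)\land\neg\beta_\T)$
\end{enumerate}
\end{definition}

The schema $\beta_\T$ has $U$-depth 1, and $\alpha_\T$ has $U$-depth 2. The values of both at $(X,x)$ are independent of $x$. From now on we use Lemma~\ref{lem.in} without mention.

\begin{proposition}\label{prop.sound}
If $\alpha_\T$ is realizable, then $\T$ has a periodic tiling.
\end{proposition}

\begin{proof}
Suppose $W\Vdash\alpha_\T$, and let $G$ be the union of all $g$-sets. By (A1), $G$ contains a point lying in no $p$-set and a point lying in no $\neg p$-set. So every $Y\supseteq G$ is mixed, and in such a $Y$ the formula $\inn(g)$ holds exactly on $G$. By (A4), every $Y\supseteq G$ satisfies $\beta_\T$.

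Let $W_c=\{x\mid W,x\Vdash\is(c)\}$. By (B1) and (A3), the set $G$ and the six sets $W_c$ partition $W$. If $x\in W_c$, then (B1) for $G\cup\{x\}$ puts $x$ in a $d$-set included in $G\cup\{x\}$, for some sort $d$, and $d=c$ by (A3). Hence in every $Y\supseteq G$ the formula $\is(c)$ holds exactly on $Y\cap W_c$. By (A3) again, every $f_c$-set is included in $G\cup W_c$, and every $n_c$-set in $G\cup W_c\cup W_{c^+}$.

For $x\in W_c$ and $x'\in W_{c^+}$, write $x\leadsto x'$ if $x'$ lies in no $n_c$-set included in $G\cup\{x,x'\}$. The preceding paragraph gives:
\begin{center}
$(\star)$\quad if $x\leadsto x'$, $Y\supseteq G$ and $Y\cap(W_c\cup W_{c^+})=\{x,x'\}$, then $Y\Vdash\link(c)$.
\end{center}

We claim that $x\in W_c$ has a $\leadsto$-successor if it lies in no $z$-set, or if it has a $\leadsto$-predecessor $x^-$. Let $Y=G\cup\{x\}\cup W_{c^+}$ in the first case, and $Y=G\cup\{x^-,x\}\cup W_{c^+}$ in the second. By (A2) there is an $f_{c^+}$-set, and it is included in $Y$. In the first case $Y\Vdash K(\is(c)\to\neg\inn(z))$. In the second, $Y\Vdash\link(c^-)$ by $(\star)$, since $c^-,c,c^+$ are distinct. So (B2) gives a point $x'\in W_{c^+}$ lying in no $n_c$-set included in $Y$. Then $x\leadsto x'$, as claimed.

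By (A2) and the claim, there are infinite $\leadsto$-paths starting in $W_{h_0}$ and in $W_{v_0}$. Since $W$ is finite, we obtain closed walks through these two sets, with lengths divisible by 3. Repeat them to reach a common length $N$. This gives $x_k\in W_{h_k}$ and $y_l\in W_{v_l}$, for $k,l\in\Z_N$, with $x_k\leadsto x_{k+1}$ and $y_l\leadsto y_{l+1}$.

By (B3), we can choose $\tau(k,l)$ to be a tile $t$ such that $G\cup\{x_k,y_l\}$ includes a $t_{kl}$-set. The set $G\cup\{x_k,x_{k+1},y_l,y_{l+1}\}$ satisfies $\link(h_k)\land\link(v_l)$ by $(\star)$. It includes the marked sets for $\tau(k,l)$, $\tau(k+1,l)$ and $\tau(k,l+1)$. So (B4) shows that $\tau$ is a periodic tiling.
\end{proof}

\subsection{Realization with one variable}

For the converse we build a subset model in which $g$ and all the markers are definable from $p$. Replacing variables by formulas that measure the length of a chain is a familiar device, see e.g.~\cite{Halpern95}. Here the chain consists of sets in which $p$ is an unknowable truth at some point. List the markers as $m_1,\dots,m_r$, and define
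\[
\begin{array}{ll}
A:=\hK Up\land\neg\hK U\neg p,\qquad&B:=\hK U\neg p\land\neg\hK Up,\\[2pt]
\gamma_1:=A,&\gamma_{j+1}:=A\land\has(\neg A\land\has(\gamma_j)).
\end{array}
\]
Let $\rho$ be a substitution with
\[\rho(p)=p,\qquad\rho(g)=\gamma_r,\qquad\rho(m_j)=B\land\has(\gamma_j)\land\neg\has(\gamma_{j+1}).\]
The only variable in these formulas is $p$. Items (2) and (3) below are recorded for the next section.

\begin{proposition}\label{prop.realize}
If $\T$ has a periodic tiling, then there is a subset model, with each point coloured black or white, such that:
\begin{enumerate}
\item[(1)] $W\Vdash\alpha_\T$, and $g$ and each marker agree with their $\rho$-images at all pairs;
\item[(2)] $W\Vdash Up\lor U\neg p$, and $X,u\Vdash p^*$ iff $u$ is black, for all pairs $(X,u)$;
\item[(3)] in $W$, each of $\inn(g)$ and $\neg\inn(g)$ holds at points of both colours.
\end{enumerate}
\end{proposition}

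\begin{proof}
Let $\tau:\Z_N^2\to T$ be a periodic tiling with $N$ divisible by 3. Let $O$ consist of distinct points $x_k,y_k$ for $k\in\Z_N$. The point $x_k$ has sort $h_k$ and successor $x_{k+1}$, and $y_k$ has sort $v_k$ and successor $y_{k+1}$. The points with $k\in\{0,1,2\}$ are the first of their sorts. The column $x_k$ and the row $y_l$ meet in the tile $\tau(k,l)$. For each marker $m$, let $\F_m$ be the family of all subsets of $O$ that fit its description in the table above. These subsets are nonempty and proper.

\emph{The model.} For $1\le j\le r$, let $G_j=\{0,1,\dots,2j+1\}$. Put $G=G_r$, and let $W$ be the disjoint union of $G$ and $O$. The odd numbers and the $x_k$ are black, and all other points are white. Let $p$ be true at $(X,u)$ iff $u$ is black, except that this value is \emph{reversed} in the following cases:
\begin{enumerate}
\item[(i)] $X=G_j$ for some $j$, and $u=0$;
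\item[(ii)] $X=G_j\cup Z$ for some $j$ and some $Z\in\F_{m_j}$, and $u=1$;
\item[(iii)] $X=W$, and $u$ is arbitrary.
\end{enumerate}
No set $X$ occurs in two of the cases. The values of all schemata in $p$ are now determined, and we give $g$ and the markers the values of their $\rho$-images.

\emph{The marked sets.} A set of one colour has no reversals. A set containing both colours is mixed, since in (i) and (ii) the points $2$ and $3$ keep their values, and in (iii) all values are reversed. So the $p$-sets are the nonempty sets of black points, and the $\neg p$-sets are the nonempty sets of white points. Consequently $Up$ holds exactly at the reversed pairs with a white point, and $U\neg p$ exactly at the reversed pairs with a black point. This proves (2). It also shows that the $A$-sets are the sets in (i), and the $B$-sets are those in (ii).

By induction on $j\le r+1$, the $\gamma_j$-sets are the $G_e$ with $j\le e\le r$. For the step, $G_e$ is a $\gamma_{j+1}$-set iff some $Y$ with $G_j\subseteq Y\subseteq G_e$ is not an $A$-set. This fails for $e\le j$, and for $e>j$ we can take $Y=G_j\cup\{2j+2\}$. It follows that $G$ is the only $g$-set, which proves (3), and that the $m_j$-sets are exactly the sets $G_j\cup Z$ with $Z\in\F_{m_j}$.

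\emph{The schema.} Let $Y\supseteq G$, and let $m$ be a marker. Then $Y\Vdash\has(m)$ iff $Y$ includes a member of $\F_m$. For $u\in Y\cap O$, we have $Y,u\Vdash\inn(m)$ iff $u$ lies in such a member. In particular, $\is(c)$ holds exactly at the points of sort $c$ in $Y$. Taking $Y=W$ gives (A2) and (A3), and the points $0$ and $1$ witness (A1).

Only supersets of $G$ satisfy $\has(g)$. So for (A4) it remains to check $\beta_\T$ at each $Y\supseteq G$. The conjuncts (B1) and (B3) are immediate. If $Y\Vdash\link(c)$, then $Y$ has points of sorts $c$ and $c^+$, and each of the latter is the successor of each of the former. The successor map is a bijection, so there is exactly one of each. Since $\tau$ is a tiling, (B4) follows. Finally, under the antecedent of (B2), $Y$ contains all points of sort $c^+$ and at most one of sort $c$. The successor of that point witnesses the consequent. If there is no such point, any point of sort $c^+$ does.
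\end{proof}

\section{Non-axiomatizability}\label{sec.main}

Section~\ref{sec.tilings} suffices for one S5 agent. In general, an instance of $\alpha_\T$ might hold in a model that is not uniform, and then Prop.~\ref{prop.representation} does not apply. We now give a fixed schema each instance of which forces uniformity in transitive models. As in~\cite{FvD08}, a statement about all announcements imposes a frame condition up to modal equivalence. The new difficulty is that we have no control over the formula substituted for $p$, and this is where Lemma~\ref{lem.stable} is needed.

Write $E\phi$ for $\bigwedge_{i\in\Ag}K_i\phi$. By reflexivity, $E^n\phi$ says that $\phi$ holds at all states within $n$ steps.

\begin{definition}
For $\lambda\in\{p^*,\neg p^*\}$ and $i,j\in\Ag$, let
\begin{align*}
\varepsilon_{\lambda ij}&:=\lambda\to\hK_iK_j\neg\lambda,\\
\xi_{\lambda ij}&:=\lambda\to\Big(\hK_i\neg\lambda\land\bigvee_{\chi\in\{\inn(g),\neg\inn(g)\}}U\big(\varepsilon_{\lambda ij}\lor\ut(\lambda\to\chi)\big)\Big).
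\end{align*}
Let $\upsilon:=E^5(Up\lor U\neg p)\land E^2\bigwedge_{\lambda,i,j}\xi_{\lambda ij}$. This schema has $U$-depth 2.
\end{definition}

Intuitively, $\varepsilon_{\lambda ij}$ says that from a $\lambda$-state there is an $i$-step with no $j$-step back to a $\lambda$-state, and $\xi_{\lambda ij}$ says that no announcement makes this known.

\begin{lemma}\label{lem.upsilon}
The subset model of Prop.~\ref{prop.realize} has $W\Vdash\upsilon$.
\end{lemma}

\begin{proof}
Item (2) of that proposition gives the first conjunct, and shows that $\lambda$ defines a fixed colour in every set. Let $W,u\Vdash\lambda$, and let $\chi$ be whichever of $\inn(g)$ and $\neg\inn(g)$ holds at $(W,u)$. By item (3), both $\hK_i\neg\lambda$ and $\ut(\lambda\to\chi)$ hold at $(W,u)$.

In subset models, $\varepsilon_{\lambda ij}$ is equivalent to $\neg\lambda$. Suppose $Y\Vdash\neg\lambda\lor\ut(\lambda\to\chi)$. Then $Y\Vdash\lambda\to\chi$, so the second disjunct is false throughout $Y$. Hence $Y\Vdash\neg\lambda$, and $u\notin Y$. Thus the $U$-formula for $\chi$ holds at $(W,u)$.
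\end{proof}

\begin{proposition}\label{prop.force}
Let all relations of $\M$ be reflexive and transitive, and let $\sigma$ be any substitution. If $\M,s\vDash\upsilon^\sigma$, then the submodel generated by $s$ is uniform.
\end{proposition}

\begin{proof}
Let $\pi$ be the Boolean formula $\sigma(p)^0$, and call its truth value at a state the \emph{colour} of that state. Let $S_n$ be the set of states within $n$ steps of $s$. By Lemma~\ref{lem.stable}(2), at every state of $S_5$ the formula $(p^*)^\sigma$ agrees with $\pi$, both in $\M$ and after any $\EL$-announcement true at that state.

Write $t\Rightarrow_ju$ if $\M,t\vDash\hK_j\psi$ for every $\psi\in\EL$ true at $u$. This relation is transitive because $R_j$ is. Write $t\approx u$ if $t\Rightarrow_ju$ and $u\Rightarrow_jt$ for all $j\in\Ag$. Then $\approx$ is an equivalence relation.

\emph{Step 1. If $t\in S_2$, $tR_iu$, and $t,u$ differ in colour, then $u\Rightarrow_jt$ for all $j$.} Suppose instead that $\psi\in\EL$ is true at $t$ and $K_j\neg\psi$ is true at $u$. Let $\kappa\in\{\pi,\neg\pi\}$ be true at $t$, and let $\lambda$ be the corresponding member of $\{p^*,\neg p^*\}$. Put
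\[\theta':=\neg\kappa\land K_j\neg\psi,\qquad\theta:=\kappa\land\psi\land\hK_i\theta',\qquad\N:=\M|_{\theta\lor\theta'}.\]
The announced formula is in $\EL$ and is true at $t$. Every $\kappa$-state of $\N$ satisfies $\theta$ in $\M$. So it has an $R_i$-successor that satisfies $\theta'$ in $\M$, and thus lies in $\N$. The $R_j$-successors of that state falsify $\psi$ in $\M$, so those in $\N$ satisfy $\neg\kappa$. Hence $\kappa\to\hK_iK_j\neg\kappa$ is true throughout $\N$.

The value of $K\varepsilon_{\lambda ij}^\sigma$ at $(\N,t)$ depends only on the values of $\lambda^\sigma$ in $\N$ within three steps of $t$. These states lie in $S_5$, where $\lambda^\sigma$ agrees with $\kappa$. Therefore $\N,t\vDash K\varepsilon_{\lambda ij}^\sigma$, and both $U$-disjuncts of $\xi_{\lambda ij}^\sigma$ are false at $(\M,t)$. But $\lambda^\sigma$ and $\xi_{\lambda ij}^\sigma$ are true there, a contradiction.

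\emph{Step 2. If $t,u\in S_2$, $tR_iu$, and $t,u$ differ in colour, then $t\approx u$.} By Step 1 it remains to show $t\Rightarrow_ju$. Suppose that $\psi\in\EL$ is true at $u$ and $K_j\neg\psi$ is true at $t$. Since $u\Rightarrow_jt$, the state $u$ has an $R_j$-successor $t'$ that has the colour of $t$ and satisfies $K_j\neg\psi$. Step 1, applied to $uR_jt'$, gives $t'\Rightarrow_ju$. So $\hK_j\psi$ is true at $t'$, a contradiction.

\emph{Step 3. All states of $S_2$ are $\approx$-equivalent.} It suffices to show $t\approx t'$ when $t\in S_1$ and $tR_it'$. If their colours differ, use Step 2. Otherwise, the conjunct $\hK_i\neg\lambda$ of $\xi_{\lambda ij}$ gives a state $u$ of the other colour with $t'R_iu$. By transitivity $tR_iu$, so $u\in S_2$. Now Step 2 yields $t\approx u\approx t'$.

\emph{Step 4. If $\psi\in\EL$ is true at a state reachable from $s$, then $\M,s\vDash\hK\psi$.} Use induction on the length of the path, for all $\psi$ at once. Length 0 follows from reflexivity. If the last step is an $R_i$-step, the hypothesis for $\hK_i\psi$ gives $\M,s\vDash\hK\hK_i\psi$. So $\psi$ is true at some $u\in S_2$, and $s\Rightarrow_au$ by Step 3.

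Finally, suppose that $\psi\in\EL$ is true at some reachable state, and $K_j\neg\psi$ is true at some reachable state. By Step 4 these formulas are true at some $u\in S_1$ and some $u'\in S_1$, respectively. This contradicts $u'\Rightarrow_ju$. So the generated submodel is uniform.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm.main}
Let $\Ag$ be any finite nonempty set of agents, and let $\C$ be any introspective class of frames. The following sets are $\Pi^0_1$-hard, and hence not recursively enumerable:
\begin{enumerate}
\item[(1)] the schemata of $U$-depth 2 that are laws over $\C$;
\item[(2)] the schemata in the single variable $p$ that are laws over $\C$;
\item[(3)] all laws over $\C$.
\end{enumerate}
If $\Ag=\{a\}$ and $\C$ is S5, all three sets are $\Pi^0_1$-complete.
\end{theorem}

\begin{proof}
Put $\phi_\T:=\neg(\alpha_\T\land\upsilon)$. This schema has $U$-depth 2, and $\phi_\T^\rho$ is a schema in $p$ alone. Both are computable from $\T$.

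Suppose $\T$ has a periodic tiling. By Prop.~\ref{prop.realize} and Lemma~\ref{lem.upsilon}, $\alpha_\T\land\upsilon$ is realized in a subset model where each of its variables agrees with its $\rho$-image at all pairs. So $(\alpha_\T\land\upsilon)^\rho$ is realized there too. By Prop.~\ref{prop.representation}, each of the two has an instance satisfiable on a finite universal frame, which belongs to $\C$. Hence neither $\phi_\T$ nor $\phi_\T^\rho$ is a law over $\C$.

Conversely, suppose one of them is not a law over $\C$. An instance of $\phi_\T^\rho$ is also an instance of $\phi_\T$. So $\M,s\vDash(\alpha_\T\land\upsilon)^\sigma$ for some $\sigma$ and some model on a frame in $\C$. By Prop.~\ref{prop.force}, the submodel generated by $s$ is uniform, and $\alpha_\T^\sigma$ is still true at $s$ there. Then $\alpha_\T$ is realizable by Prop.~\ref{prop.representation}, and $\T$ has a periodic tiling by Prop.~\ref{prop.sound}.

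Thus each of $\phi_\T$ and $\phi_\T^\rho$ is a law over $\C$ iff $\T$ has no periodic tiling. Hardness follows from Thm.~\ref{thm.tiling}, and the upper bound from Cor.~\ref{cor.single}.
\end{proof}

The reduction does not depend on $\C$. This gives the first of the following consequences. The second says that a false principle about one proposition may be refutable only by substituting a formula about very many facts.

\begin{corollary}\
\begin{enumerate}
\item[(1)] Every recursively enumerable set of laws over S5 omits a schema in one variable that is a law even over S4.
\item[(2)] Let $\Ag=\{a\}$. There is no computable function $F$ such that every schema $\phi$ in one variable that is not a law over S5 has an S5-invalid instance with at most $F(\phi)$ variables.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Otherwise the set would contain $\phi_\T^\rho$ exactly when $\T$ has no periodic tiling, contrary to Thm.~\ref{thm.tiling}. (2) Otherwise, by Prop.~\ref{prop.representation} and Cor.~\ref{cor.single}, we could decide whether $\phi$ is a law by inspecting the subset models with at most $2^{F(\phi)}$ points.
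\end{proof}

\section{Decidability}\label{sec.decidability}

In this section $\Ag=\{a\}$. We show that over S5 the lower bound needs both the nesting of $U$ and its interaction with $\ut$. By Cor.~\ref{cor.single}, it suffices in each case to compute from a schema $\phi$ a bound such that, if $\phi$ is realizable, it is realizable with at most that many points. We restrict all labels to the set $Q$ of variables of $\phi$.

The first result includes the laws of $\ut$ alone, which have $U$-depth 0.

\begin{proposition}
For one agent, it is decidable whether a schema of $U$-depth at most 1 is a law over S5.
\end{proposition}

\begin{proof}
Let $\phi$ have $U$-depth at most 1, and let $W,w\Vdash\phi$. The \emph{pattern} of a nonempty set $X$ is $\{L(X,x)\mid x\in X\}$. The value of a $U$-free schema at $(X,x)$ is determined by $L(X,x)$ and the pattern of $X$. The \emph{kind} of a point $x$ consists of $L(W,x)$ and the set of patterns of the sets containing $x$. So the value of $\phi$ at $(W,x)$ is determined by the kind of $x$ and the set of all kinds that occur. We build a small model with the same kinds.

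Let $e=2^{|Q|}$, let $P_1,\dots,P_b$ list all nonempty sets of subsets of $Q$, and let $n=e+b+2$. Let $W_0\subseteq W$ contain one point of each kind, and put $W'=W_0\times\Z_n$. Label the nonempty sets $X'\subseteq W'$ as follows.
\begin{itemize}
\item If $X'=W'$, give $(x,k)$ the label $L(W,x)$.
\item If $X'=\{x\}\times\{k,k+1,\dots,k+e+j\}$, where $P_j$ occurs in the kind of $x$, choose any labels that give $X'$ the pattern $P_j$. Such labels exist since $|X'|>e$. The set $X'$ determines $x,k,j$, and differs from $W'$, since $|X'|<n$.
\item Otherwise give $(x,k)$ the label $L(X,x)$, where $X$ is the projection of $X'$ to $W_0$.
\end{itemize}
In each case, a set containing $(x,k)$ has a pattern that occurs in the kind of $x$. By the second clause every such pattern is obtained. So $(x,k)$ has the same kind as $x$, and $\phi$ is realized in $W'$. The number of kinds, and thus $|W'|$, is bounded computably in $|Q|$.
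\end{proof}

The laws of $U$ alone are decidable for a different reason. Without $\ut$, a schema cannot force an arbitrary set to carry any information, as (A4) did.

\begin{lemma}\label{lem.idle}
If $L(X,x)=L(\{x\},x)$, then every schema without $K$ has the same value at $(X,x)$ as at $(\{x\},x)$.
\end{lemma}

\begin{proof}
By induction on the schema. The formula $U\chi$ is always false at $(\{x\},x)$. If $\chi$ holds at $(X,x)$, then $\{x\}$ is a $\chi$-set by the induction hypothesis. So $U\chi$ is false at $(X,x)$ too.
\end{proof}

\begin{theorem}
For one agent, it is decidable whether a schema built from variables, Boolean connectives and $U$ is a law over S5.
\end{theorem}

\begin{proof}
Let $\phi$ be such a schema, realized in a subset model on $W$. Let $\Sigma$ be the set of $\chi$ such that $U\chi$ is a subformula of $\phi$. Let $\Gamma(X,x)$ be the set of $\chi\in\Sigma$ such that $x$ lies in a $\chi$-set included in $X$. The \emph{type} of $(X,x)$ is
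\[\big(L(X,x),\ L(\{x\},x),\ \Gamma(X,x)\big),\]
and the \emph{profile} of $X$ is the set of types of the pairs $(X,x)$ with $x\in X$. A type determines the values of all subformulas of $\phi$. So the profile of $X$ determines, for each $\chi\in\Sigma$, whether $X$ is a $\chi$-set.

List the profiles of the nonempty subsets of $W$, ordered by the least size of a set having them. For each in turn we construct a subset model whose whole domain has that profile. Its size will be bounded computably in $\phi$ and the sizes of the earlier models. The number of profiles is bounded computably in $\phi$, so the model for the profile of $W$ will be as required.

Let $P$ be the next profile, and let $X$ be a smallest set having it. If $|X|=1$, use $X$ itself. Otherwise all nonempty proper subsets of $X$ have earlier profiles. For each $\mathsf t\in P$, choose $x_{\mathsf t}\in X$ such that $(X,x_{\mathsf t})$ has type $\mathsf t$.

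\emph{The pieces.} A \emph{demand} is a pair $d=(\mathsf t,P')$ such that $x_{\mathsf t}$ lies in some proper subset of $X$ with profile $P'$. Choose such a subset $Y_d$. Every $\mathsf t$ has a demand, given by $\{x_{\mathsf t}\}$. Let $W_d$ be a copy of the model already constructed for $P'$, these copies being disjoint.

For $u\in W_d$, choose $y\in Y_d$ such that $(Y_d,y)$ has the type of $(W_d,u)$, and let $\pi(u)\in P$ be the type of $(X,y)$. For one point $u_d\in W_d$ we can and do choose $y=x_{\mathsf t}$, so that $\pi(u_d)=\mathsf t$. For every $u\in W_d$, the second component of $\pi(u)$ is $L(\{u\},u)$, and its third component includes $\Gamma(W_d,u)$.

\emph{The model.} Let $D$ be the union of the $W_d$, and put $W'=P\times\Z_3^D$. Write $\mathbf e_u$ for the unit vector at $u\in D$. For each demand $d$ and each $\mathbf b\in\Z_3^D$, embed $W_d$ in $W'$ by
\[u\mapsto(\pi(u),\mathbf b+\mathbf e_u),\]
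and call the image a \emph{block}. Blocks are proper subsets of $W'$. Two blocks with different parameters $(d,\mathbf b)$ share at most one point. Indeed, the vectors of two distinct points of a block differ by $\mathbf e_u-\mathbf e_{u'}$, which over $\Z_3$ determines $u$ and $u'$, hence $d$, hence $\mathbf b$. For each demand $d=(\mathsf t,P')$, every point $(\mathsf t,\mathbf b)$ lies in a block for $d$, namely the one with parameters $(d,\mathbf b-\mathbf e_{u_d})$.

Label a pair $(Y,y)$, where $y=(\mathsf t,\mathbf b)$, as follows. If $Y=W'$, use the first component of $\mathsf t$. If $Y$ is included in a block, copy the label from the corresponding $W_d$. Otherwise use the second component of $\mathsf t$. This is well defined: only singletons are included in several blocks, and each of these blocks assigns them the second component of $\mathsf t$.

\emph{The types.} Fix $y=(\mathsf t,\mathbf b)$, let $\Gamma$ be the third component of $\mathsf t$, and let $\chi\in\Sigma$.
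\begin{enumerate}
\item[(a)] If $y$ lies in a $\chi$-set $Y\ne W'$, then $\chi\in\Gamma$. If $Y$ is included in a block, this follows from the property of $\pi$ noted above. Otherwise $\{y\}$ is a $\chi$-set by Lemma~\ref{lem.idle}, and $\{y\}$ is included in a block.
\item[(b)] If $\chi\in\Gamma$ and $X$ is not a $\chi$-set, then $y$ lies in a $\chi$-set. For $x_{\mathsf t}$ then lies in a $\chi$-set properly included in $X$, say with profile $P'$, and a block for $(\mathsf t,P')$ through $y$ is a $\chi$-set.
\end{enumerate}
We show by induction on the subformulas of $\phi$, for all $y=(\mathsf t,\mathbf b)$ at once, that they have the same value at $(W',y)$ as at $(X,x_{\mathsf t})$. Only the case $U\chi$ needs an argument. By the induction hypothesis, $W'$ is a $\chi$-set iff $X$ is. If both are, then $\chi$ belongs to both $\Gamma(W',y)$ and $\Gamma$. If neither is, then $\chi\in\Gamma(W',y)$ iff $\chi\in\Gamma$, by (a) and (b). This completes the induction, and also shows that $\Gamma(W',y)=\Gamma$.

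So $(W',y)$ has type $\mathsf t$, and $W'$ has profile $P$. Its size $|P|\cdot3^{|D|}$ is bounded as claimed.
\end{proof}

\section{Conclusion and Discussion}\label{sec.conclusion}

We have shown that over S4, S5 and every other introspective class of frames, the laws of unknown and unknowable truths collected in~\cite{Fan23} have no complete recursively enumerable extension. This remains so for laws about a single proposition. For one S5 agent, validity is decidable, and so are the laws of unknown truths and the laws of unknowable truths, while the laws of the two together are $\Pi^0_1$-complete. In particular, the decidability theorem of~\cite{HHI13} for S5 agents does not survive the addition of $U$, even for one agent, where $U$ adds no expressive power.

Some cases are not settled here. Prop.~\ref{prop.force} uses transitivity, so our argument gives no lower bound for the laws over all reflexive frames. For S4, and for several agents, we have proved hardness but no matching upper bound, and our decidability results are not claimed for those cases. Finally, our decision procedure for the laws of $U$ alone is far from efficient. It would be good to know their complexity, and whether finitely many of them generate the rest.

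\end{document}
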